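\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\K}{\mathcal K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title{Nonadaptive Group Testing at Fixed\\ Error Probability as a Tur\'an Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In group testing, a few defective items are found among many by testing pools of items. When the pools are chosen in advance and the number of defectives is fixed, the number of tests needed for a vanishing error probability is governed by a capacity. For memoryless channels, the strong converse says that tolerating a constant error probability does not raise the achievable rate.

In this paper, we ask what a constant error probability buys in nonadaptive group testing. We allow any fixed number $K$ of defectives, and any model with finitely many outcomes that depends only on the number of defectives in a pool. We find the optimal number of tests to first order, for all but countably many error probabilities, in terms of Lagrangians of $K$-uniform hypergraphs. For $K=2$, at all but countably many rates, the least error probability converges to zero or to the reciprocal of an integer; in one model every reciprocal occurs. We also give a necessary and sufficient condition for the strong converse. It holds for all monotone models with two outcomes, including dilution, but it can fail otherwise.
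\end{abstract}

\section{Introduction}

\emph{Group testing}, introduced by Dorfman \cite{dorfman}, is the task of finding the defective items in a large population by testing pools of items. Classically, a test says whether its pool contains a defective. We allow any model where \emph{only defects matter} \cite{aldridge}: the outcome is random, with a law that depends just on the number of defectives in the pool. Testing is \emph{nonadaptive} if every pool is chosen before any outcome is seen.

Suppose there are $K$ defectives among $N$ items, with $K$ fixed and $N$ large. A scheme with $T$ tests works at \emph{rate} $K\log N/T$. The supremum of the rates at which the error probability can vanish is the \emph{capacity}. As in channel coding, one can hope for two kinds of converse:
\begin{itemize}
\item \textbf{The weak converse}, that above capacity the error probability cannot tend to $0$;
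\item \textbf{The strong converse}, that above capacity the error probability must tend to $1$.
\end{itemize}
The strong converse would mean that the number of tests is, to first order, the same for every error probability. This is the form in which the bounds of Aldridge \cite{aldridge} are stated.

A small example shows that more can happen. Let $K=2$. Suppose a pool is negative if it holds neither defective, is positive if it holds exactly one, and gives a fair coin toss if it holds both. The capacity is about $0.91$ bits per test. Now split the items into two halves and search each half separately, reading off the binary label of its defective one digit per test. With probability about $1/2$ the defectives are in different halves. We then succeed with about $2\log_2N$ tests, a rate of one full bit.

In this paper, we ask for the best trade-off between rate and error probability. Theorem 2 gives it for every fixed $K$ and every such model with finitely many outcomes, except at countably many error probabilities. An optimal scheme divides the items into classes, and bets that the classes of the defectives form an edge of a certain hypergraph. Choosing the best bet is a problem of Tur\'an type.

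For $K=2$ the answer is a staircase (Theorem 3). Away from the jumps, the least error probability tends to one of the values
\[ 1,\ \tfrac12,\ \tfrac13,\ \tfrac14,\ \dots,\ 0, \]
and the rates at which it jumps are explicit. In particular, the error probability $1/2$ in our example is optimal at rates slightly below one bit. For general fixed $K$, Theorem 4 says exactly when the strong converse holds.

Section II sets up the problem and reviews earlier converses. Section III states and proves the main theorem. Section IV treats two defectives, Section V treats the strong converse, and Section VI concludes.

\section{Capacity and converses\\ for nonadaptive group testing}

Throughout, $K\geq2$ is fixed and $N\to\infty$. Logarithms are natural, and $h$ is the binary entropy function. The defective set $\K$ is a uniformly random $K$-subset of the items. The testing matrix $(x_{it})$ has $x_{it}=1$ if item $i$ is in pool $t$, and $x_{it}=0$ otherwise.

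A \emph{model} is a list of distributions $W(\cdot\mid k)$, $0\leq k\leq K$, not all equal, on a finite set $\Y$. Given $\K$, the outcomes are independent, and $Y_t$ has law $W(\cdot\mid k_t)$, where $k_t=\sum_{i\in\K}x_{it}$. We write $T^*(N,K,\epsilon)$ for the least number of nonadaptive tests that recover $\K$ with average error probability at most $\epsilon$. Randomising the matrix or the estimator cannot lower the average error. By the \emph{least error at rate $R$} we mean the least error probability with $\lfloor K\log N/R\rfloor$ tests.

We shall meet the following models.
\begin{itemize}
\item \textbf{Monotone models}, where $\Y=\{0,1\}$ and $W(1\mid k)$ is nondecreasing in $k$ \cite{cheng}. These include the noise-free model, threshold models, and the addition and dilution models of \cite{atia}.
\item \textbf{The comparison model}, where $K$ is even and a test reports, without noise, whether $k$ is below, equal to or above $K/2$.
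\item \textbf{The noisy parity model}, where a test is positive if $k$ is odd, and is positive with probability $q\in(0,1)$ if $k$ is even.
\end{itemize}

Given $\vec p\in[0,1]^K$, let $X_1,\dots,X_K$ be independent with $X_j\sim\text{Bern}(p_j)$, and let $Y\sim W(\cdot\mid\sum_jX_j)$. For nonempty $S\subseteq\{1,\dots,K\}$, put
\[ F(\vec p)=I(\vec X:Y),\qquad F_S(\vec p)=I(\vec X_S:Y\mid\vec X_{S^c}). \]
Let $Q_{\vec p,S}(\cdot\mid\vec x_{S^c})$ be the law of $Y$ when the inputs outside $S$ are set to $\vec x_{S^c}$, so that
\begin{equation}
F_S(\vec p)=\E\log\frac{W(Y\mid\sum_jX_j)}{Q_{\vec p,S}(Y\mid\vec X_{S^c})}. \label{dens}
\end{equation}
Finally, define
\[ C_\infty=\max_{p\in[0,1]}F(p,\dots,p)>0 . \]

The following result goes back to Malyutov \cite{mal1,mal2}; see also Atia and Saligrama \cite{atia}.

\begin{theorem}
The capacity of nonadaptive group testing is $C_\infty$.
\end{theorem}

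We do not rely on this, as it is the limit $\epsilon\to0$ of Theorem 2.

Tan and Atia \cite{tan} proved a strong converse for matrices with IID entries. For arbitrary matrices, Baldassini, Johnson and Aldridge \cite{bja} proved one in the noise-free model, and Johnson \cite{johnson} proved one under symmetric noise.

The closest work is that of Scarlett and Cevher \cite{sc}. Their Theorem 1 asserts a strong converse at $C_\infty$ for arbitrary matrices and arbitrary models, which the example in Section I contradicts. The saddle-point step in their proof, their equation (13), in fact gives the Shannon capacity of $W$ rather than $C_\infty$. Their argument thus yields a strong converse at the Shannon capacity. That equals $C_\infty$ for the noise-free and addition models, but is larger for dilution.

Likewise, the lower bound $\underline T$ of \cite{aldridge} equals $K\log N/C_\infty+o(\log N)$, by Lemma 1(a) below. Our results show that it does not hold at fixed $\epsilon$ in every model, even for nonadaptive tests.

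For memoryless multiple-access channels with a separate codebook for each user, the strong converse does hold, as shown by Dueck \cite{dueck} and Ahlswede \cite{ahlswede}. Rates that depend on $\epsilon$ are familiar for mixed channels, where the channel is drawn at random (see, for example, \cite{hanyagi}). In group testing the channel is fixed. The mixture is created by the tester, and is possible because all the defectives share one codebook.

\section{Group testing above capacity}

A \emph{$K$-graph} $G$ is a nonempty family of $K$-subsets, called edges, of a finite vertex set $V$. We think of the vertices as classes of items, and of the edges as the combinations of classes that we aim to decode. Two numbers describe such a scheme.

The first is the \emph{Lagrangian}
\[ \lambda(G)=\max_w\ K!\sum_{e\in G}\prod_{v\in e}w_v , \]
where $w$ runs over probability distributions on $V$. It is the best probability that $K$ IID vertices form an edge.

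For the second, call a random vector $\vec p\in[0,1]^V$ with finitely many values a \emph{plan}. Each value describes a kind of test, which includes an item of class $v$ with probability $p_v$. Put
\[ \rho(G)=\sup_{\text{plans}}\ \min_{e\in G}\ \min_{\emptyset\neq S\subseteq e}\ \frac K{|S|}\,\E F_S(\vec p_e), \]
where $\vec p_e=(p_v:v\in e)$. Deleting edges cannot decrease $\rho$. Now define
\begin{equation}
C(\epsilon)=\sup\{\rho(G):\lambda(G)>1-\epsilon\}, \label{Ceps}
\end{equation}
and write $C(\epsilon+)$ for the right limit of this nondecreasing function.

\begin{theorem}
Fix $K\geq2$, a model with finitely many outcomes where only defects matter, and $\epsilon\in(0,1)$. As $N\to\infty$,
\[ \frac{K\log N}{C(\epsilon+)}-o(\log N)\leq T^*(N,K,\epsilon)\leq\frac{K\log N}{C(\epsilon)}+o(\log N). \]
The two bounds agree for all but countably many $\epsilon$.
\end{theorem}

Before the proof, we record some properties of $\rho$. For $m\geq K$, let
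\begin{equation}
C_m=\max_{\vec p\in[0,1]^m}\binom mK^{-1}\sum_{|e|=K}F(\vec p_e). \label{Cm}
\end{equation}
In particular, $C_K=\max_{\vec p}F(\vec p)$.

\begin{lemma}
(a) For $\vec p\in[0,1]^K$, the average of $F_S(\vec p)$ over the sets $S$ of size $s$ is at least $sF(\vec p)/K$.

(b) The complete $K$-graph on $m$ vertices has $\rho=C_m$.

(c) Every $K$-graph has $\lambda(G)\rho(G)\leq C_\infty$.
\end{lemma}

\begin{IEEEproof}
(a) List the inputs in a uniformly random order. Let $a_j$ be the expected mutual information between the $j$th input and $Y$, given the first $j-1$ inputs. As the inputs are independent, conditioning on a further input cannot decrease such a term, so $a_1\leq\dots\leq a_K$. By the chain rule, $F(\vec p)$ is the sum of all the $a_j$, and the average in question is the sum of the last $s$.

(b) For the upper bound, take $S=e$ and replace the minimum over edges by an average. For the lower bound, use the plan that randomly permutes a maximiser of \eqref{Cm}, and apply (a).

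(c) Fix $\vec p\in[0,1]^V$, draw $J_1,\dots,J_K$ IID from $w$, and give the $j$th input the parameter $p_{J_j}$. The inputs are then IID $\text{Bern}(\bar p)$, where $\bar p=\sum_vw_vp_v$. Since $\vec J\to\vec X\to Y$ is a Markov chain,
\begin{equation}
\E F(\vec p_{\vec J})=I(\vec X:Y\mid\vec J)\leq F(\bar p,\dots,\bar p)\leq C_\infty. \label{avg}
\end{equation}
Average over the plan, and keep only the draws that form an edge.
\end{IEEEproof}

The complete $K$-graph has Lagrangian at least $1-\binom K2/m$. It follows that $C_m$ is nonincreasing with limit $C_\infty$, and that
\begin{equation}
C_\infty\leq C(\epsilon)\leq\min\Big\{C_K,\ \frac{C_\infty}{1-\epsilon}\Big\}. \label{sandwich}
\end{equation}

\begin{IEEEproof}[Proof of Theorem 2]
\emph{Upper bound.} We use threshold decoding in the manner of Feinstein \cite{feinstein}. Let $0<R<C(\epsilon)$. Choose $G$ with $\lambda(G)>1-\epsilon$, weights $w$ attaining $\lambda(G)$, and a plan whose value exceeds $R$. Put $T=\lceil K\log N/R\rceil$.

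Divide the items into classes of sizes $w_vN+O(1)$. Share the tests among the values of the plan in proportion to their probabilities, up to rounding. This gives each item $i$ an inclusion probability $p_{it}$ in each test $t$. Draw the entries $X_{it}\sim\text{Bern}(p_{it})$ independently.

For a $K$-set $A$ of items and a nonempty $S\subseteq A$, let
\[ \Lambda_{A,S}=\prod_{t=1}^T\frac{W(Y_t\mid\sum_{i\in A}X_{it})}{Q_{\vec p_{At},S}(Y_t\mid\vec X_{A\setminus S,t})}, \]
where $\vec p_{At}=(p_{it}:i\in A)$ and $0/0=0$. Accept $A$ if $\Lambda_{A,S}>N^{|S|}e^{\sqrt T}$ for every such $S$. Output the accepted set if there is exactly one.

Condition on $\K$. If $A\neq\K$ and $S=A\setminus\K$, then the rows in $S$ are independent of the outcomes and the other rows, so $\E\Lambda_{A,S}\leq1$. By Markov's inequality, $A$ is accepted with probability at most $N^{-|S|}e^{-\sqrt T}$. At most $\binom KsN^s$ sets have $|A\setminus\K|=s$. So some wrong set is accepted with probability at most $2^Ke^{-\sqrt T}$.

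If the classes of $\K$ form an edge, then $\log\Lambda_{\K,S}$ is a sum of $T$ independent bounded terms. By \eqref{dens}, its mean exceeds $|S|\log N$ by a positive multiple of $T$. So $\K$ is accepted with probability tending to $1$, by Chebyshev's inequality. The classes of $\K$ form an edge with probability $\lambda(G)+o(1)$. Hence, for large $N$, some matrix has error probability below $\epsilon$.

\emph{Lower bound.} Suppose that, for infinitely many $N$, some matrix with $T=\lfloor K\log N/R\rfloor$ tests has error probability at most $\epsilon$. We must show that $R\leq C(\epsilon+)$. Fix $0<\eta<(1-\epsilon)/2$ and a large integer $n$.

We first find classes hidden in the matrix. Given a set $B$ of fewer than $n$ tests, to be chosen shortly, put two items in the same class if their rows agree on $B$. There are at most $2^n$ classes. Let $p_{it}$ be the proportion of the class of $i$ that lies in pool $t$.

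Draw items $i_1,\dots,i_K$ independently and uniformly. Put $X_{jt}=x_{i_jt}$ and generate $Y_t\sim W(\cdot\mid\sum_jX_{jt})$. Let $\mathcal S$ be the event that the items are distinct and the estimate is $\{i_1,\dots,i_K\}$. Then
\begin{equation}
\Prob(\mathcal S)\geq1-\epsilon-o(1). \label{succ}
\end{equation}
Let $\vec v$ list the classes of the $K$ items. It determines $\vec p_t=(p_{i_1t},\dots,p_{i_Kt})$. Given $\vec v$, the $K$ rows are independent, and the inputs to test $t$ are Bernoulli with parameters $\vec p_t$.

For each nonempty $S\subseteq\{1,\dots,K\}$, define
\begin{align*}
\tilde Q_{t,S}&=(1-\eta)Q_{\vec p_t,S}+\eta/|\Y|,\\
L_S&=\sum_{t=1}^T\log\frac{W(Y_t\mid\sum_jX_{jt})}{\tilde Q_{t,S}(Y_t\mid\vec X_{S^c,t})}.
\end{align*}
The summands are bounded in absolute value by a constant $M$ depending only on $W$ and $\eta$. Since $-\log(1-\eta)\leq2\eta$, equation \eqref{dens} gives
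\[ \E(L_S\mid\vec v)\leq\sum_tF_S(\vec p_t)+2\eta T . \]
In Appendix A we show that $B$ can be chosen so that, for all $S$,
\begin{equation}
\E\operatorname{Var}(L_S\mid\vec v)\leq M^2T+M^2T^2\sqrt{2K/n}. \label{var}
\end{equation}
Take $n$ so large that $2^KM^2\sqrt{2K/n}\leq\eta^3$. By Chebyshev's inequality, with probability at least $1-\eta-o(1)$,
\begin{equation}
L_S\leq\sum_tF_S(\vec p_t)+3\eta T\quad\text{for all }S. \label{upper}
\end{equation}

Next we show that success forces $L_S$ to be large, by a change of measure like that of Verd\'u and Han \cite{vh}. We have
\begin{multline*}
\Prob\big(\mathcal S,\ L_S\leq|S|\log N-\sqrt T\big)\\
\leq N^{|S|-K}e^{-\sqrt T}\sum\ \prod_t\tilde Q_{t,S}(y_t\mid\vec x_{S^c,t}),
\end{multline*}
where the sum is over tuples $(i_1,\dots,i_K)$ and outcome sequences $\vec y$ that decode to $\{i_1,\dots,i_K\}$. The product is a probability distribution in $\vec y$, determined by $\vec v$ and $(i_j:j\notin S)$. There are at most $2^{nK}N^{K-|S|}$ choices of these, and each $\vec y$ occurs with at most $K!$ tuples. Therefore
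\begin{equation}
\Prob\big(\mathcal S,\ L_S\leq|S|\log N-\sqrt T\big)\leq K!\,2^{nK}e^{-\sqrt T}\to0. \label{lower}
\end{equation}

Now combine \eqref{succ}, \eqref{upper} and \eqref{lower}, and use $\log N\geq TR/K$. For large $N$, with probability greater than $1-\epsilon-2\eta$, the items are distinct and
\begin{equation}
\frac1T\sum_tF_S(\vec p_t)\geq\frac{|S|R}K-4\eta\quad\text{for all }S. \label{good}
\end{equation}
Let $G$ be the $K$-graph on the $N$ items whose edges are the sets satisfying \eqref{good}. Uniform weights show that $\lambda(G)>1-\epsilon-2\eta$. The plan $(p_{it})_{i\leq N}$, with $t$ uniformly random, shows that $\rho(G)\geq R-4K\eta$. Thus $C(\epsilon+2\eta)\geq R-4K\eta$, and we let $\eta\to0$.
\end{IEEEproof}

The supremum in \eqref{Ceps} can be approximated using small graphs. Given $G$, draw $m\geq K$ vertices IID from the optimal weights, and call a $K$-set of draws an edge if its vertices form an edge of $G$. This does not decrease $\rho$, and for some draw the Lagrangian is at least $(1-\binom K2/m)\lambda(G)$. So using only graphs on $m$ vertices costs at most $\binom K2/m$ in error probability.

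\section{Two defectives}

When $K=2$ the supremum can be evaluated exactly. We use the theorem of Motzkin and Straus \cite{ms}: a graph whose largest clique has $\omega$ vertices has $\lambda(G)=1-1/\omega$.

Call a model (for any $K$) \emph{degenerate} if, for some $p$ maximising $F(p,\dots,p)$, the input $X_1$ is independent of $Y$. In other words, under an optimal IID design a single defective has no visible effect on its own.

\begin{theorem}
Let $K=2$, and consider a model with finitely many outcomes where only defects matter. Define $C_m$ by \eqref{Cm}, and put $C_1=\infty$.
\begin{itemize}
\item[(a)] If $m\geq2$ and $1/m<\epsilon<1/(m-1)$, then
\[ T^*(N,2,\epsilon)=\frac{2\log N}{C_m}+o(\log N). \]
The least error at rate $R$ tends to $1/m$ if $C_{m+1}<R<C_m$ for some $m\geq1$, and to $0$ if $R<C_\infty$.
\item[(b)] No step is skipped: if $C_m>C_\infty$, then $C_m>C_{m+1}$.
\item[(c)] There are infinitely many steps if and only if $C_2>C_\infty$ and the model is degenerate.
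\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Let $1/m<\epsilon<1/(m-1)$. By Motzkin--Straus, $\lambda(G)>1-\epsilon$ exactly when $G$ contains a clique on $m$ vertices. Such a graph has $\rho(G)\leq C_m$, with equality for the clique itself. So $C(\epsilon)=C(\epsilon+)=C_m$, and both claims follow from Theorem 2.

For the other parts we need one fact about $F(p,r)$, which is symmetric and is smooth in $p\in(0,1)$. Write it as $I(X_1:Y)+I(X_2:Y\mid X_1)$. For fixed $r$, the second term is affine in $p$. The first is the mutual information of a binary-input channel, so it is either strictly concave or identically zero. Hence $F(\cdot,r)$ is strictly concave or affine.

(b) Suppose that $C_{m+1}=C_m>C_\infty$ with $m\geq2$, and let $(p_1,\dots,p_{m+1})$ attain $C_{m+1}$. Its value is the average of the values of the tuples with one entry deleted, so all of these attain $C_m$. In particular, the sums
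\[ d_j=\sum_{l\neq j}F(p_j,p_l) \]
are all equal. Some entry, say $p_1$, lies in $(0,1)$, since otherwise every term would vanish.

Fix $j\neq1$. Both the full tuple and the tuple without $p_j$ are stationary in $p_1$. Subtracting the two conditions shows that $F(\cdot,p_j)$ is stationary at $p_1$, and hence is maximised there.

The equation $d_1=d_j$ now reads
\[ \sum_{l\neq1,j}\big(F(p_1,p_l)-F(p_j,p_l)\big)=0, \]
and each summand is nonnegative. So $F(p_j,p_l)=F(p_1,p_l)$ for all distinct $j,l\neq1$. By symmetry, every pair has the same value, which must be $C_m$.

Thus $p_1$ and $p_2$ both maximise $F(\cdot,p_3)$. If $p_1=p_2$, then $F(p_1,p_1)=C_m$. If not, then $F(\cdot,p_3)$ is affine and so constant, giving $F(p_3,p_3)=C_m$. Either way $C_m\leq C_\infty$, a contradiction.

(c) By (b), there are infinitely many steps exactly when $C_m>C_\infty$ for all $m$. This requires $C_2>C_\infty$, and it requires degeneracy by Lemma 2 in Appendix B.

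Conversely, let $p^*\in(0,1)$ be a maximiser at which $X_1$ is independent of $Y$. Then $F(\cdot,p^*)$ is affine. Its slope is half the derivative of $F(p,p)$ at $p^*$, which is zero. So $F(p,p^*)=C_\infty$ for all $p$. Padding a pair that attains $C_2$ with $m-2$ copies of $p^*$ gives
\[ C_m\geq C_\infty+(C_2-C_\infty)\Big/\binom m2>C_\infty , \]
as required.
\end{IEEEproof}

The noisy parity model has every step. If $\pi$ is the probability that $k$ is odd, the mutual information is
\begin{equation}
g(\pi)=h\big((1-\pi)(1-q)\big)-(1-\pi)h(q). \label{g}
\end{equation}
This is strictly concave, and
\[ g'(1/2)=-q\log q-(1-q)\log(1+q)>0, \]
since $-\log q>1-q$ and $\log(1+q)<q$. So $g$ is maximised at some $\pi^*>1/2$.

With $K=2$, equal parameters give $\pi=2p(1-p)\leq1/2$. Hence $C_\infty=g(1/2)$, attained at $p=1/2$, where $X_1$ is independent of $Y$. Unequal parameters can give any $\pi$, so $C_2=g(\pi^*)>C_\infty$. By Theorem 3, each of $1,\frac12,\frac13,\dots$ is the limiting least error on an interval of rates. In this model, every fixed $\epsilon>0$ allows a rate above capacity.

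\section{The strong converse}

We return to general $K$. The first part of the next theorem reduces the strong converse to a question about a single test: can unequal inclusion probabilities beat equal ones?

\begin{theorem}
Fix $K\geq2$ and a model with finitely many outcomes where only defects matter.
\begin{itemize}
\item[(a)] The strong converse holds for nonadaptive testing if and only if $C_K=C_\infty$.
\item[(b)] It holds for every monotone two-outcome model.
\item[(c)] We have $C(\epsilon)=C_K$ for $\epsilon>1-K!/K^K$. For each $K$, there is a model with $C(\epsilon)<C_K$ for all $\epsilon<1-K!/K^K$.
\item[(d)] If the model is not degenerate, then $C(\epsilon)=C_\infty$ for all sufficiently small $\epsilon$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) A single edge has $\lambda=K!/K^K$ and $\rho=C_K$. With \eqref{sandwich}, this proves the first claim of (c). It also shows that $C(\epsilon)=C_\infty$ for all $\epsilon$ exactly when $C_K=C_\infty$. Now apply Theorem 2.

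(b) We use a sign-change comparison of the kind studied by Whitt \cite{whitt}. Write $f(k)=W(1\mid k)$, and let $P$ be the law of $k$ under $\vec p$. Then
\[ F(\vec p)=h(\E_Pf)-\E_Ph(f). \]
By continuity, some binomial law $P'=\text{Bin}(K,p)$ has $\E_{P'}f=\E_Pf$. If $p\in\{0,1\}$, then $f$ is constant on the support of $P$, and $F(\vec p)=0$. So assume $0<p<1$ and $P\neq P'$.

The generating polynomial of $P$ has only real roots. By Newton's inequalities \cite{hlp}, the sequence $P(k)/\binom Kk$ is log-concave, and its support is an interval. The same is then true of $P(k)/P'(k)$. So $P(k)>P'(k)$ exactly on an interval $a\leq k\leq b$.

Let $\psi$ be smooth and concave on $[0,1]$. Let $\ell$ be the affine function agreeing with $\psi$ at $f(a)$ and $f(b)$, or the tangent there if these coincide. As $f$ is nondecreasing,
\[ \big(P(k)-P'(k)\big)\big(\psi(f(k))-\ell(f(k))\big)\geq0 \]
for every $k$. On summing, the terms in $\ell$ cancel, leaving $\E_P\psi(f)\geq\E_{P'}\psi(f)$. By uniform approximation this also holds for $\psi=h$. Hence $F(\vec p)\leq F(p,\dots,p)$, and so $C_K=C_\infty$.

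(c) It remains to construct the model. Take $g$ and $\pi^*$ as in \eqref{g}. Choose distinct $r_1,\dots,r_K$ close enough to $1/2$ that the resulting law $P^*$ of $k$ has all its masses in $(0,\pi^*)$.

A test first picks $j\in\{0,\dots,K\}$ with probability $\alpha_j$ proportional to $1/g'(P^*(j))$. It reports $j$ together with a bit, which is $1$ if $k=j$, and is $1$ with probability $q$ otherwise. When $k$ has law $P$, the mutual information is $\sum_j\alpha_jg(P(j))$. This is strictly concave in $P$, and its partial derivatives at $P^*$ are all equal. So $P^*$ is its unique maximiser. Factorising the generating polynomial shows that $F$ is maximised only at the permutations of $\vec r$.

Take disjoint open intervals $U_j\ni r_j$. By compactness, there is a $\gamma>0$ such that $F\leq C_K-\gamma$ unless there is one argument in each $U_j$. For $K$ IID arguments, that event has probability at most $K!/K^K$, by the AM--GM inequality. Averaging over the edges of $G$ with the optimal weights, and over any plan, we get
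\[ \lambda(G)\rho(G)\leq\lambda(G)C_K-\gamma\big(\lambda(G)-K!/K^K\big). \]
So $C(\epsilon)\leq C_K-\gamma(1-\epsilon-K!/K^K)$ whenever $\epsilon<1-K!/K^K$.

(d) By Lemma 2, $C_m=C_\infty$ for some $m$. Suppose $\lambda(G)>1-1/\binom mK$, and draw $m$ vertices IID from the optimal weights. By the union bound, with positive probability every $K$ of them form an edge. So $G$ contains a complete $K$-graph on $m$ vertices, and $\rho(G)\leq C_m=C_\infty$.
\end{IEEEproof}

Neither hypothesis in (b) can be dropped. The example in Section I has two outcomes but is not monotone.

The comparison model is monotone and noise-free, but has three outcomes. For even $K\geq6$, equal parameters give $\Prob(k=K/2)\leq5/16<1/3$, so $C_\infty<\log3$. Now give half the inputs the parameter $\frac12+\delta$, and the rest $\frac12-\delta$. The count is symmetric about $K/2$, and $\Prob(k=K/2)$ reaches $1$ at $\delta=\frac12$. So some $\delta$ makes the three outcomes equally likely, and $C_K=\log3$. The strong converse therefore fails.

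Nor is the gain confined to error probabilities near $1$ when $K$ is large. In the noisy parity model with any even $K$,
\[ \pi=\tfrac12\Big(1-\prod_j(1-2p_j)\Big), \]
so $C_\infty=g(1/2)$. Take $2n$ vertices, half with each of the two parameters given by $1-2p_v=\pm(2\pi^*-1)^{1/K}$. Let the edges be the $K$-sets with an odd number of minus signs. On each edge $F=g(\pi^*)$. Complementing the inputs with a minus sign makes all inputs IID, so $F_S$ depends only on $|S|$. By Lemma 1(a), $\rho=g(\pi^*)$. With uniform weights the edge probability tends to $1/2$ as $n\to\infty$. Hence $C(\epsilon)=C_K>C_\infty$ for every $\epsilon>1/2$.

\section{Conclusion}

For a fixed number of defectives and finite models where only defects matter, we have found the first-order number of nonadaptive tests at all but countably many error probabilities. The strong converse holds for monotone two-outcome models. When it fails, the trade-off is governed by hypergraph Lagrangians, and for two defectives it is a staircase with jumps at reciprocals of integers.

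We have not determined $T^*$ exactly at a jump, nor treated $K$ growing with $N$. For $K\geq3$ it would be interesting to know which numbers occur as limiting error probabilities.

Our converse uses the fact that the matrix is fixed in advance. We leave open whether the number of adaptive tests can also depend on $\epsilon$ to first order.

\section*{Appendix A. \ A bound on the variance}

Here we prove \eqref{var}. The choice of $B$ is the pinning argument of Montanari \cite{montanari} and of Raghavendra and Tan \cite{rt}. It plays the part that wringing plays in \cite{dueck,ahlswede}.

Let $(Z_1,\dots,Z_T)$ be the row of a uniformly random item. Let $\tau_1,\tau_2,\dots$ be IID uniform tests, and put
\[ b_j=\E_\tau H(Z_{\tau_{j+1}}\mid Z_{\tau_1},\dots,Z_{\tau_j})\in[0,\log2]. \]
Since the $\tau_j$ are exchangeable,
\[ b_j-b_{j+1}=\E_\tau I(Z_{\tau_{j+1}}:Z_{\tau_{j+2}}\mid Z_{\tau_1},\dots,Z_{\tau_j}). \]
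These differences, for $0\leq j<n$, sum to at most $\log2<1$. So for some $j<n$ and some choice of $B=\{\tau_1,\dots,\tau_j\}$,
\begin{equation}
\frac1{T^2}\sum_{t,t'}I(Z_t:Z_{t'}\mid\vec Z_B)\leq\frac1n. \label{pin}
\end{equation}

Write $\vec X_t=(X_{1t},\dots,X_{Kt})$. Given $\vec v$, the $K$ rows are independent, each uniform in its class. Thus
\begin{equation}
I(\vec X_t:\vec X_{t'}\mid\vec v)=K\,I(Z_t:Z_{t'}\mid\vec Z_B). \label{tensor}
\end{equation}

Fix a value of $\vec v$ and tests $t\neq t'$. The outcomes are independent given the rows. So the covariance of the $t$th and $t'$th summands of $L_S$ is that of a function of $\vec X_t$ and a function of $\vec X_{t'}$, both bounded by $M$. This is at most $M^2$ times the $\ell^1$ distance between the joint law of $(\vec X_t,\vec X_{t'})$ and the product of its marginals. By Pinsker's inequality, that distance is at most $\sqrt{2I}$, where $I$ is their mutual information at this value of $\vec v$.

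Average over $\vec v$, sum over $t\neq t'$, and apply Jensen's inequality with \eqref{pin} and \eqref{tensor}. The total is at most $M^2T^2\sqrt{2K/n}$. The terms with $t=t'$ add at most $M^2T$, which gives \eqref{var}.

\section*{Appendix B. \ Models that are not degenerate}

\begin{lemma}
If the model is not degenerate, then $C_m=C_\infty$ for all large $m$.
\end{lemma}

\begin{IEEEproof}
Discard any outcome that is impossible for every $k$. Let $\vec p\in[0,1]^m$ attain $C_m$. Write $\bar p$ for its mean, $\delta_i=p_i-\bar p$, and $\sigma^2=m^{-1}\sum_i\delta_i^2$. If $\sigma=0$ then $C_m=C_\infty$, so suppose $\sigma>0$. Implied constants below depend only on the model.

By \eqref{avg} with uniform weights,
\[ F(\bar p,\dots,\bar p)\geq\Big(1-\binom K2\Big/m\Big)C_\infty . \]
So as $m\to\infty$, $\bar p$ approaches the set of maximisers of $F(p,\dots,p)$, which is a compact subset of $(0,1)$. Let $Q$ be the law of $Y$ under IID $\text{Bern}(\bar p)$ inputs. For large $m$, the masses of $Q$ are bounded away from zero. As the model is not degenerate, there is also an outcome $y$ for which
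\[ \Delta=\Prob(Y=y\mid X_1=1)-\Prob(Y=y\mid X_1=0) \]
is bounded away from zero under these inputs.

Let $J_1,\dots,J_K$ be uniformly random distinct indices. Given the others, $\delta_{J_l}$ has mean $-\sum_{j\neq l}\delta_{J_j}/(m-K+1)$. Let $\Pi$ be a nonempty product of factors $\delta_{J_j}$ with $j\neq l$, repeats allowed. Since $|\delta_i|\leq1$, the Cauchy--Schwarz inequality gives
\begin{equation}
|\E\,\delta_{J_l}\Pi|\leq\frac{(K-1)\sigma^2}{m-K+1}=O(\sigma^2/m). \label{mom}
\end{equation}

Let $Q_{\vec r}$ be the law of $Y$ under parameters $\vec r\in[0,1]^K$. Then
\[ F(\vec r)=\phi(\vec r)-D(Q_{\vec r}\,\|\,Q),\quad \phi(\vec r)=\E_{\vec r}D\big(W(\cdot\mid k)\,\|\,Q\big), \]
where $D$ is relative entropy. The function $\phi$ is affine in each argument, with bounded coefficients, and $\phi(\bar p,\dots,\bar p)\leq C_\infty$. Expand it about $(\bar p,\dots,\bar p)$. The linear terms have mean zero, so \eqref{mom} gives
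\[ \E\phi(\vec p_{\vec J})\leq C_\infty+O(\sigma^2/m). \]
Expanding $Q_{\vec r}(y)$ in the same way gives
\[ \E\,\delta_{J_1}\big(Q_{\vec p_{\vec J}}(y)-Q(y)\big)=\big(\Delta+O(1/m)\big)\sigma^2 . \]
By the inequalities of Pinsker and Cauchy--Schwarz,
\begin{align*}
\E D(Q_{\vec p_{\vec J}}\,\|\,Q)&\geq\tfrac12\,\E\big(Q_{\vec p_{\vec J}}(y)-Q(y)\big)^2\\
&\geq\tfrac12\big(\Delta+O(1/m)\big)^2\sigma^2 .
\end{align*}
For large $m$ we conclude that $C_m=\E F(\vec p_{\vec J})<C_\infty$, which is impossible. Hence $\sigma=0$.
\end{IEEEproof}

\end{document}
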